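# The Optimal Distance Gap for Neighborhood Encoding in Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fly Bloom Filter classifier of Sinha and Ram summarizes each class of $n$ examples by one bit vector. On binary data with $b$ ones in $d$ coordinates, it provably agrees with the nearest-neighbor classifier when the other class is no closer to the test point than chance, and the nearest neighbor is closer by a factor of order $\log_{d/b}n$. We determine, up to constants, the smallest such factor that a model of $O(n)$ bits can tolerate. The result is for two classes, error $1/3$, $b\le d/2$ and $b^2/d\ge C\ln^4 n$, with free shared randomness. If training may extract an average of $\kappa\log_2 n$ bits from each example, where $\kappa\ge2$, the optimal factor is

$$\Theta\left(\max\left\{1,\ \frac{\ln n}{\ln\big(\min\{\kappa,\ln n\}\cdot d/b\big)}\right\}\right).$$

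At fixed density $b/d$, the logarithmic factor is therefore optimal for every linear-size filter trained by ORs, whatever its hash and inference rule. It is not optimal in general: a dense filter fitted in polynomial time tolerates a factor of order $\ln n/\ln\ln n$, and no linear-size model does better.

## 1 Introduction: How close must the neighbor be?

The fruit-fly olfactory circuit has been modeled as a sparse hash, FlyHash [1], feeding a Bloom filter that detects novelty [2]. Sinha and Ram [3] keep one such filter per class and predict the class to which a test point looks most familiar. They call this classifier FBFC.

Their Theorem 3 concerns binary vectors with $b$ ones in $d$ coordinates. Two random vectors of this kind have expected distance $R=2b(1-b/d)$. The theorem assumes that the other class lies at distance at least $R$ from the test point, and that the nearest neighbor lies within $R/(3s)$. Here $s=\log_{d/b}(m/\rho)$, where $m$ is the filter length and $\rho$ is the number of ones in a hash. When the density and $\rho$ are constant, the filters have $O(n)$ bits and the required *gap* $3s$ is of order $\log n$.

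This logarithm could come from the analysis, the hash, the training rule, or the memory budget. We show that a factor $\log\log n$ of it comes from how little training learns about each example, and that the memory budget forces the rest. Our contributions are:

- **Matching bounds** on the gap attainable with $O(n)$ bits, as a function of the density and of the information extracted per example (Theorem 2). They hold for two classes, constant error, $b\le d/2$ and $b^2/d\ge C\ln^4n$.
- **Optimality of the gap in [3]** in this range, among linear-size models trained by ORs or by other sparse updates (Corollary 3).
- **A better classifier** with the same form of inference, which attains the unrestricted optimum $\Theta(\ln n/\ln\ln n)$ at fixed density.
- **An extension** of the unrestricted result to unit vectors in $\mathbb R^d$, with no distributional assumption (Corollary 4).

Section 2 reviews earlier work, Section 3 describes the classifier, and Section 4 states the guarantees. Section 5 lists what remains open.

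## 2 Related work

The closest result is Theorem 3 of [3]. Ram and Sinha [4] later treated $k$ nearest neighbors and federated training. Both give sufficient conditions for agreement. Kirsch and Mitzenmacher [5] introduced Bloom filters built on locality-sensitive hashing. The easy case of our upper bound is such a filter, using MinHash [6].

The space lower bounds for distance-sensitive filters in [7, 8] forbid false negatives, whereas FBFC may err on either label. Guo and Li [9] allow two-sided error, for exact membership. Indyk and Wagner [10] give nearly tight bounds for reporting a $(1+\varepsilon)$-approximate neighbor with polynomially small failure probability. The memorization bounds of [11, 12] concern specific average-case learning tasks. We know of no earlier determination of the gap needed to recover a binary label from $O(n)$ bits with constant error.

Our construction combines tensor powers that amplify correlation gaps [13], the perceptron argument [14], and SimHash [15]. Compressing a large-margin classifier by random projection is also a known idea [16]. The step specific to our problem is a kernel that gives a margin even though correlations are bounded only from above, and only between classes.

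The lower bound uses noisy copies of random points, as in lower bounds for hashing [17]. It applies hypercontractivity to the inputs consistent with a message, as in [18]. Its final union bound over models that fit random data robustly is in the spirit of [19].

## 3 Fitted Filter Classifier (FFC)

FFC operates on unit vectors. Its parameters are an odd degree $k$ and a length $m$. Define

$$\phi(z)=\tfrac1{\sqrt2}\big(z^{\otimes k},\,z^{\otimes(k+1)}\big),\qquad\text{so that}\qquad \langle\phi(z),\phi(z')\rangle=\frac{t^k(1+t)}2,\quad t=\langle z,z'\rangle. \tag{1}$$

The odd power makes this kernel nonpositive for all $t\le0$. The even power prevents points of one class from canceling each other.

Let $G$ be a matrix with $m$ independent standard Gaussian rows. The hash of $z$ is $h(z)=\mathbf 1[G\phi(z)>0]\in\{0,1\}^m$.

**FFC training.** For each class $i$, take a set $N^i$ of unit vectors close to its examples. These are the test points that the class should recognize. Each class is processed separately:

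1. Set $u_i\gets0$.
2. While some $z\in N^i$ has $\langle u_i,\phi(z)\rangle<1$, set $u_i\gets u_i+\phi(z)$.
3. Store only $w_i=\mathbf 1[Gu_i>0]\in\{0,1\}^m$.

**FFC inference.** Predict $\arg\min_i\|w_i-h(x)\|_1$. After replacing $h$ by $(h,\mathbf 1-h)$ and $w_i$ by $(\mathbf 1-w_i,w_i)$, this is the FBFC rule $\arg\min_i w_i^\top h(x)$, with a dense hash.

**Computational complexities.** For binary data we first sample polylogarithmically many coordinates. With the parameters of Theorem 2, each $N^i$ then has at most $n^{1+o(1)}$ elements, the features span $n^{O(1)}$ dimensions, and step 2 makes $O(n)$ updates. Training and inference take polynomially many real arithmetic operations. Unlike FBFC, training needs more working memory than the final model.

## 4 Theoretical analysis

We fix the model, state the general result, and then specialize it. Complete proofs are in Supplements S1–S3.

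### 4.1 Preliminaries

Let $\mathcal X_b=\{x\in\{0,1\}^d:\|x\|_1=b\}$ with $1\le b\le d/2$. Write $p=b/d$ and $R=2b(1-p)$. The unit vectors $\bar x=(x-p\mathbf 1)/\sqrt{dp(1-p)}$ satisfy

$$\langle\bar x,\bar x'\rangle=1-\|x-x'\|_1/R. \tag{2}$$

A training set has two classes, each with between $1$ and $n$ examples from $\mathcal X_b$. For $c>1$, a test point $x\in\mathcal X_b$ is *$c$-separated with label $y$* if

- (i) some example $x_{NN}$ of class $y$ has $\|x-x_{NN}\|_1\le R/c$, and
- (ii) every example $x'$ of the other class has $\|x-x'\|_1\ge R$, or equivalently $x^\top x'\le p^2d$.

These are the conditions of [3, Theorem 3], with $c$ in place of $3s$. The nearest-neighbor classifier (1-NNC) labels such a point $y$.

**Memory and gap.** A learner with *memory* $B$ outputs a model in $\{0,1\}^B$. Its prediction is an arbitrary function of the model, the whole test point, and shared random bits. The random bits play the role of the FlyHash matrix: they are independent of the data and are not charged. The learner has *gap* $c$ if, for every training set and every $c$-separated test point, it agrees with 1-NNC with probability at least $2/3$.

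**Load.** The learner is told the labels. It learns about the feature vectors through yes/no questions, each an arbitrary function of a single example. Questions may be adaptive and may revisit examples. The learner has *load* $\kappa$ if it asks at most $2\kappa n\log_2n$ questions in total. Its time and working memory are unlimited, so $\kappa=\infty$ covers every learner. FBFC with $m=n^{O(1)}$ has load $O(\rho)$.

### 4.2 The optimal gap for agreement with 1-NNC

We begin with the guarantee for FFC, which allows any number $L\ge2$ of classes.

**Lemma 1.** *Let $S^1,\dots,S^L$ each contain at most $n$ unit vectors. Let $N^i$ be a nonempty set of unit vectors, each having inner product at least $1-\alpha$ with some point of $S^i$. Suppose $\alpha>0$, $\xi\ge0$, $\xi+\sqrt{2\alpha}\le\zeta\le1/4$ and $\delta\in(0,1)$. Let $k$ be the least odd integer with $k\ge2\ln(12n)/\ln(1/\zeta)$, and let*

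$$m=\big\lceil1500\,n\,e^{5\alpha(k+1)}\ln(L/\delta)\big\rceil.$$

*If $x\in N^y$ has inner product at most $\xi$ with all examples of the other classes, then FFC predicts $y$ with probability at least $1-\delta$.*

Our main result shows that this construction, together with an ordinary filter, is optimal at every load.

**Theorem 2.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le b\le d/2$ and $\kappa\in[2,\infty]$, and set*

$$\Gamma=\max\left\{1,\ \frac{\ln n}{\ln\big(\min\{\kappa,\ln n\}\cdot d/b\big)}\right\}.$$

*(a) Some learner has load $\kappa$, memory at most $Cn$ and gap $C\Gamma$. It uses $\mathrm{poly}(n,d)$ arithmetic operations.*

*(b) Suppose $b^2/d\ge C\ln^4n$ and $\beta\ge1$. Every learner with load $\kappa$, memory $\beta n$ and gap $c$ satisfies $c\ge\Gamma/(C\beta)$.*

*Proof (sketch).* For (a), sample $\tau\log_2n$ coordinates, where $\tau=\min\{\kappa,\sqrt{\ln n}\}$. Unless the data is sparse enough for an ordinary filter, correlations with the other class stay below $\tau^{-1/4}$. Lemma 1 then applies with degree $O(\ln n/\ln\tau)$, and its memory is linear once the gap exceeds the degree.

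For (b), train on random points. From its answers, the learner cannot find a polynomial of degree below a small multiple of $\Gamma$ that distinguishes the two classes. It must rely on higher degrees. Perturbing the test point damps these by $e^{-\Omega(\Gamma/c)}$. A successful model must therefore make an event of that small probability occur at a constant fraction of the examples, which costs $\Omega(n\Gamma/c)$ bits.

Some assumption on $b^2/d$ is needed in (b). If $b^2<d$, condition (ii) forces disjoint supports, and the filter of Supplement S1.2 with a single MinHash has constant gap.

### 4.3 Special case I: Bloom filters and sparse updates

Say that a learner makes *sparse updates* if it takes $O(1)$ passes and, in total, changes $O(n)$ words of $O(\log n)$ bits in a memory of size $n^{O(1)}$. Scratch work on the current example is free. The final memory may be processed arbitrarily to produce the model.

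**Corollary 3.** *Let $b\le d/2$ and $b^2/d\ge C\ln^4n$. Every learner that makes sparse updates and outputs $O(n)$ bits has gap $\Omega(\log_{d/b}n)$. This includes, with any inference rule:*

1. *filters of length $O(n)$ trained by ORs of any hash, sparse or dense;*
2. *any $O(n)$-bit model computed from hashes of length $n^{O(1)}$ with $O(1)$ ones.*

The first item covers FBFC and the SimHash baseline of [3]. The second covers the non-binary variant FBFC\* with constant $\rho$ and polynomial length, stored in $O(n)$ bits.

At fixed density and linear memory, Theorem 2 gives the following picture.

| Load $\kappa$ | Optimal gap |
|---|---|
| constant, as for FBFC with constant $\rho$ | $\Theta(\ln n)$ |
| $2\le\kappa\le\ln n$ | $\Theta(\ln n/\ln\kappa)$ |
| unrestricted | $\Theta(\ln n/\ln\ln n)$ |

For sparser data with $d/b\ge\ln n$, still in the range of part (b), even unrestricted learners need gap $\Omega(\log_{d/b}n)$.

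### 4.4 Special case II: Unit vectors in $\mathbb R^d$

By (2), conditions (i) and (ii) have a natural meaning for unit vectors. The nearest neighbor has inner product at least $1-1/c$ with the test point, and all examples of other classes have inner product at most $0$ with it.

**Corollary 4.** *For unit vectors in any dimension and large $n$, FFC attains gap $\ln n/\ln\ln n$ and error $\delta$ on $L$ classes, using $O(n\ln(L/\delta))$ bits per class. Conversely, if $d\ge5C\ln^4n$ and $\beta\ge1$, every learner for two classes with error $1/3$ and memory $\beta n$ has gap $\Omega(\ln n/(\beta\ln\ln n))$.*

We make no claim about running time in this case.

## 5 Conclusions and future work

Under the assumptions of Theorem 2, the gap in [3, Theorem 3] has the best possible order for linear memory and sparse updates. At fixed density, unrestricted training improves it by a factor of order $\ln\ln n$ and no more. The result is asymptotic: our constants are large, and we do not propose FFC as a practical replacement for FBFC.

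Two questions remain. We do not know whether a single-pass learner with dense updates and only $O(n)$ bits of *working* memory can attain gap $o(\log n)$ at fixed density. We have also not determined the optimal dependence on $\beta$ when the memory is superlinear.

## S1 Supplementary material: Upper bounds

In the proofs of Theorem 2 and its corollaries, $n$ is sufficiently large.

### S1.1 Proof of Lemma 1

Put $\gamma^2=(1-4\alpha)^{k+1}/(2n)$. Since $\sqrt{2\alpha}\le1/4$, we have $\alpha\le1/32$. Hence $\gamma^{-2}\le2ne^{5\alpha(k+1)}$ and $\sqrt\zeta\le1/2\le(1-4\alpha)^2$. By the choice of $k$,

$$\zeta^k=\zeta^{k/2}\cdot\zeta^{k/2}\le\frac{(1-4\alpha)^{2k}}{12n}\le\frac{\gamma^2}6. \tag{S1}$$

**Sums within a class are long.** Let $u=\sum_{j=1}^T\phi(z_j)$ with all $z_j\in N^i$. Assign each $z_j$ to an example of $S^i$ within Euclidean distance $\sqrt{2\alpha}$. Two points assigned to the same example have inner product at least $1-4\alpha$. By Cauchy–Schwarz, there are at least $T^2/n$ such ordered pairs, counting equal indices. Because $k+1$ is even,

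$$\|u\|^2\ge\frac12\Big\|\sum_jz_j^{\otimes(k+1)}\Big\|^2=\frac12\sum_{j,j'}\langle z_j,z_{j'}\rangle^{k+1}\ge\gamma^2T^2. \tag{S2}$$

**The correct class.** Each update increases $\|u_i\|^2$ by at most $3$. After $T$ updates, $\gamma^2T^2\le\|u_i\|^2\le3T$. Training therefore stops with $1\le T\le3/\gamma^2$ and $0<\|u_i\|\le3/\gamma$. Since $x\in N^y$, the stopping rule gives

$$\langle u_y,\phi(x)\rangle/\|u_y\|\ge\gamma/3.$$

**The other classes.** For $i\ne y$ and $z\in N^i$, we have $\langle z,x\rangle\le\xi+\sqrt{2\alpha}\le\zeta$. The kernel (1) is at most $\zeta^k$ on $[-1,\zeta]$. By (S1) and (S2),

$$\frac{\langle u_i,\phi(x)\rangle}{\|u_i\|}\le\frac{T\zeta^k}{\gamma T}\le\frac\gamma6.$$

**Hashing.** A Gaussian row gives two vectors different signs with probability equal to their angle divided by $\pi$ [15]. Also $\|\phi(x)\|=1$ and $|\arccos'|\ge1$. Thus $\|w_i-h(x)\|_1-\|w_y-h(x)\|_1$ is a sum of $m$ independent variables in $[-1,1]$, each with mean at least $\gamma/(6\pi)$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp(-m\gamma^2/(72\pi^2))\le\delta/L$. A union bound over $i$ completes the proof. ∎

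### S1.2 Proof of Theorem 2(a)

Let $\tau=\min\{\kappa,\sqrt{\ln n}\}$, so that $\ln n/\ln(\tau/p)\le2\Gamma$. Let $c=C\Gamma$. Implied constants below do not depend on $C$.

**Case 1: $\tau<p^{-16}$.** Here $\ln(1/p)\ge\ln(\tau/p)/17$, so

$$k=\lceil\ln(20n)/\ln(1/p)\rceil=O(\Gamma).$$

Draw $k$ independent random orderings of the coordinates. The signature of $x$ lists the first coordinate of its support in each ordering. Map signatures to $20n$ cells by a universal hash. Store one bit per cell, marking the cells of the class-1 examples. Predict 1 exactly when the test point's cell is marked. This takes at most $n\lceil\log_2(20n)\rceil$ questions, which is within the load.

One ordering selects the same coordinate for two points with probability equal to the Jaccard similarity of their supports.

- If the label is 1, the similarity between $x$ and $x_{NN}$ is at least $1-R/(cb)\ge1-2/c$. The error is at most $2k/c\le1/3$ for large $C$.
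- If the label is 0, the similarity between $x$ and each class-1 example is at most $p$. The error is at most $n(p^k+1/(20n))\le1/10$.

**Case 2: $\tau\ge p^{-16}$.** Now $\tau\ge2^{16}$, $p\ge\tau^{-1/16}$ and $\ln n/\ln\tau\le3\Gamma$. Since $\ln n\ge\tau^2$, we also have $c\ge C\tau/3$.

Sample $d'=\lfloor\tau\log_2n\rfloor\ge\tau\ln n$ coordinates independently and uniformly. The *code* of a point is its restriction to these coordinates. The learner reads only the codes, so it has load $\kappa$. For a code $z$, put

$$\tilde z=\frac{z-p\mathbf 1}{\sqrt{d'p(1-p)}},\qquad \hat z=\frac{\tilde z}{\|\tilde z\|}.$$

The vector $\tilde z$ is never zero, since $0<p<1$.

Suppose $z,z'$ are the codes of $x,x'$. Then $\langle\tilde z,\tilde z'\rangle$ is an average of $d'$ independent variables in $[-1/p,1/p]$, with mean $\langle\bar x,\bar x'\rangle$. It deviates from its mean by more than $\tau^{-1/4}/2$ with probability at most

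$$2\exp(-d'p^2\tau^{-1/2}/8)\le2n^{-8}.$$

So with probability $1-o(1)$, the test point and all examples have $\|\tilde z\|^2\ge1/2$, and the normalized test code has inner product at most $\tau^{-1/4}$ with every normalized code of the other class.

Now let $z,z'$ be the codes of the test point and $x_{NN}$. By (2), $\mathbb E\|\tilde z-\tilde z'\|^2\le2/c$. With probability at least $9/10$, therefore, $\|\tilde z-\tilde z'\|^2\le20/c$. We have $\|\tilde z-\tilde z'\|^2\ge\|\tilde z\|\|\tilde z'\|\|\hat z-\hat z'\|^2$, so these events imply

$$\|z-z'\|_1\le5d'/c\qquad\text{and}\qquad\langle\hat z,\hat z'\rangle\ge1-20/c. \tag{S3}$$

Let $N^i$ consist of all $\hat z$, for $z\in\{0,1\}^{d'}$, such that (S3) holds for the code $z'$ of some class-$i$ example. Apply Lemma 1 to the normalized codes with

$$\alpha=20/c,\qquad\xi=\tau^{-1/4},\qquad\zeta=\tau^{-1/8},\qquad\delta=1/10.$$

For $C\ge120$, we have $\xi+\sqrt{2\alpha}\le2\tau^{-1/4}\le\zeta\le1/4$, as required. The degree is $k=\Theta(\ln n/\ln\tau)=O(\Gamma)$. Thus $\alpha(k+1)=O(1)$ and $m=O(n)$. The total error is at most $1/5+o(1)$.

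For the running time, $5d'/c=O(\tau\ln\tau)$ and $\tau\le\sqrt{\ln n}$, so

$$|N^i|\le n(d'+1)^{O(\tau\ln\tau)}=n^{1+o(1)}.$$

The features are symmetric tensors. In the usual basis of weighted monomials, their dimension is at most $2\binom{d'+k}{k+1}=e^{O(k\ln\tau)}=n^{O(1)}$. There are at most $3/\gamma^2=O(n)$ updates per class. ∎

## S2 Supplementary material: Proof of Theorem 2(b)

We may assume $\Gamma>1$, since $c>1$. We may also assume $c\le\ln n$, since $\Gamma\le\ln n$. If $\kappa=\infty$, we may assume that the learner simply reads every input bit.

Set

$$\varepsilon=\frac1{9\ln n},\qquad D=\Big\lceil\frac{400\ln n}{\varepsilon^2p^2}\Big\rceil.$$

For large $C$, the assumption $p^2d\ge C\ln^4n$ gives $D\le\varepsilon d$.

Let $P$ be the distribution of $D$ independent Bernoulli$(p)$ bits. Norms of functions are taken under $P$. The functions $\chi_J(z)=\prod_{j\in J}(z_j-p)/\sqrt{p(1-p)}$, for $J\subseteq[D]$, form an orthonormal basis. We use the following consequence of hypercontractivity [20, Theorem 10.21]: if $F$ has degree at most $j$ and $q\ge2$, then

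$$\|F\|_q\le(q/p)^{j/2}\|F\|_2. \tag{S4}$$

### S2.1 The hard training set

Draw $Z_1,\dots,Z_{2n}$ independently from $P$. Give the first $n$ the label $\sigma_i=1$ and the rest the label $\sigma_i=-1$. Choose $I\in[2n]$ uniformly. Obtain $Y$ from $Z_I$ by independently resampling each bit from Bernoulli$(p)$ with probability $1/(4c)$.

**Lemma S1.** *There are maps $\mathrm{tr},\mathrm{te}:\{0,1\}^D\to\mathcal X_b$ such that, with probability at least $1-1/n$, the test point $\mathrm{te}(Y)$ is $c$-separated with label $\sigma_I$ for the training set $(\mathrm{tr}(Z_i),\sigma_i)_{i\le2n}$.*

*Proof.* Let $\nu=\lfloor(1-\varepsilon)d/D\rfloor$ and $a=d-\nu D$, so that $\varepsilon d\le a\le2\varepsilon d$. Call $z$ *balanced* if $\big|\|z\|_1-pD\big|\le\varepsilon pD/8$.

For balanced $z$, both maps write $\nu$ copies of $z$ followed by $a$ padding coordinates. The padding must contain

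$$b-\nu\|z\|_1=pa+\nu(pD-\|z\|_1)\in[7pa/8,\ 9pa/8]$$

ones. The map $\mathrm{tr}$ puts these at the start of the padding, and $\mathrm{te}$ puts them at the end. Unbalanced strings are mapped to a fixed point of $\mathcal X_b$.

The string $Y$ has law $P$, and given $I$ it is independent of the $Z_j$ with $j\ne I$. Chernoff bounds give the following.

- Each of $Y,Z_1,\dots,Z_{2n}$ is unbalanced with probability at most $2e^{-\varepsilon^2pD/192}\le2n^{-4}$.
- For each $j$ in the other class, $Y^\top Z_j>(1+\varepsilon/2)p^2D$ has probability at most $e^{-\varepsilon^2p^2D/12}\le n^{-4}$.
- The distance $\|Y-Z_I\|_1$ is binomial with mean $Dp(1-p)/(2c)\ge12\ln n$. It exceeds twice its mean with probability at most $n^{-4}$.

With probability at least $1-1/n$, none of these events occurs. In that case, using $R\ge pd$ and $c\le\ln n$,

$$\|\mathrm{te}(Y)-\mathrm{tr}(Z_I)\|_1\le\frac{\nu Dp(1-p)}c+\frac{9pa}4\le\frac R{2c}+\frac{9\varepsilon R}2\le\frac Rc.$$

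The paddings of the test point and of an example share at most $\max\{0,9p/4-1\}a$ ones. This is at most $p^2a/2$ because $p\le1/2$. So for $j$ in the other class,

$$\mathrm{te}(Y)^\top\mathrm{tr}(Z_j)\le(1+\varepsilon/2)p^2\nu D+p^2a/2\le p^2(\nu D+a)=p^2d.$$

These are conditions (i) and (ii). ∎

By averaging, fix all random bits of the learner and predictor so that they succeed on this instance with probability at least $2/3-1/n$. Every question is now a function of one $Z_i$. The model $W$ is a function of the transcript $\Pi$ of answers.

Let $f_w(z)\in\{-1,1\}$ be the prediction of model $w$ on $\mathrm{te}(z)$, and put $g_w(z)=\mathbb E[f_w(Y)\mid Z_I=z]\in[-1,1]$. Writing $\operatorname{avg}_i$ for the average over $i\in[2n]$, we have

$$\mathbb E\operatorname{avg}_i\sigma_ig_W(Z_i)\ge\frac13-\frac2n. \tag{S5}$$

### S2.2 Auxiliary lemma: The answers reveal little at low degree

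Let $\ell=\lceil1000\kappa\log_2n\rceil$, with $\ell=\infty$ if $\kappa=\infty$. Call an example *heavy* if it receives more than $\ell$ questions. At most a $1/1000$ fraction of the examples are heavy.

Let $A_i\subseteq\{0,1\}^D$ be the set of strings consistent with the first $\ell$ answers about $Z_i$, or with all of them if there are fewer. Define

$$K=\min\Big\{1001\kappa,\ \frac{D\ln(1/p)}{\ln n}\Big\},\qquad q=16K,\qquad k=\Big\lfloor\frac{\ln n}{16\ln(q/p)}\Big\rfloor.$$

We have $K\ge1$, and the second term in the minimum is $O(p^{-3}\ln^2n)$. Hence $\ln(q/p)=O(\ln(\min\{\kappa,\ln n\}/p))$, and

$$k+1=\Omega(\Gamma),\qquad(q/p)^k\le n^{1/16}. \tag{S6}$$

**Lemma S2.** *Let $F$ be a polynomial of degree at most $2k$ with $\|F\|_2\le1$, chosen as any function of $\Pi$. For any fixed signs $s_i\in\{-1,1\}$,*

$$\mathbb E\,\big|\operatorname{avg}_is_i\big(\mathbb E_P[F\mid A_i]-\mathbb E_PF\big)\big|\le n^{-3/8}.$$

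*Proof.* For nonempty $A$, let $v(A)=(\mathbb E_P[\chi_J\mid A])_{1\le|J|\le2k}$. By Cauchy–Schwarz, it suffices to show that $\mathbb E\|\operatorname{avg}_is_iv(A_i)\|^2\le n^{-3/4}$.

Let $A_i(t)$ be defined like $A_i$, using only the first $t$ steps of the transcript. The inputs producing a given history form a product set. Given the history, each $Z_i$ thus has law $P$ conditioned on the answers about it.

*The vectors are uncorrelated.* At any step, at most one set $A_i(t)$ changes. It can change only if example $i$ has received fewer than $\ell$ questions, and then the conditional law of $Z_i$ is $P(\cdot\mid A_i(t))$. The change in $v(A_i(t))$ therefore has conditional mean zero. For $i\ne j$, it follows that $\langle v(A_i(t)),v(A_j(t))\rangle$ is a martingale starting at $0$. The number of steps is bounded, so

$$\mathbb E\langle v(A_i),v(A_j)\rangle=0.$$

*The sets are not too small.* A question splits $A_i(t)$ into at most two nonempty parts. Each part contributes $1/P(A_i(t))$ to the conditional expectation of $1/P(A_i(t+1))$. Let $Q_i(t)\le\ell$ count the questions used to define $A_i(t)$. Then $2^{-Q_i(t)}/P(A_i(t))$ is a supermartingale starting at $1$, so $\mathbb E[1/P(A_i)]\le2^\ell$. Also $P(A_i)\ge p^D$ always. Together these give

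$$\mathbb E[1/P(A_i)]\le n^K.$$

*The vectors are short.* Let $H=\sum_Jv(A)_J\chi_J$. By Hölder's inequality and (S4),

$$\|v(A)\|^2=\mathbb E_P[H\mid A]\le P(A)^{-1/q}\|H\|_q\le P(A)^{-1/q}(q/p)^k\|v(A)\|.$$

Jensen's inequality and (S6) now give

$$\mathbb E\|v(A_i)\|^2\le(q/p)^{2k}\,n^{2K/q}\le n^{1/4}.$$

Since the vectors are uncorrelated, $\mathbb E\|\operatorname{avg}_is_iv(A_i)\|^2\le n^{1/4}/(2n)\le n^{-3/4}$. ∎

### S2.3 High degrees cost memory

Write $g_w=g_w^{\rm lo}+g_w^{\rm hi}$, where $g_w^{\rm lo}$ is the part of degree at most $k$. The coefficient of $\chi_J$ in $g_w$ is $(1-1/(4c))^{|J|}$ times its coefficient in $f_w$. Since $\|f_w\|_2=1$,

$$\|g_w^{\rm lo}\|_2\le1,\qquad\|g_w^{\rm hi}\|_2^2\le e^{-\theta},\qquad\text{where }\theta=\frac{k+1}{2c}. \tag{S7}$$

If example $i$ is heavy, let $Z_i'$ be a fresh sample from $P(\cdot\mid A_i)$. Otherwise let $Z_i'=Z_i$. In both cases, the law of $Z_i'$ given $\Pi$ is $P(\cdot\mid A_i)$.

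**The high-degree part carries the labels.** Replacing $Z_i$ by $Z_i'$ changes the left side of (S5) by at most $0.002$. Since $\sum_i\sigma_i=0$, Lemma S2 gives $\mathbb E\operatorname{avg}_i\sigma_ig_W^{\rm lo}(Z_i')\le n^{-3/8}$. Consequently,

$$\mathbb E\operatorname{avg}_i|g_W^{\rm hi}(Z_i')|\ge0.3. \tag{S8}$$

**It is large at many examples.** The polynomial $(g_W^{\rm lo})^2$ has degree at most $2k$ and mean at most $1$. By (S4) and (S6), its $2$-norm is at most $(4/p)^k\le n^{1/16}$. Lemma S2 with all signs positive gives

$$\mathbb E\operatorname{avg}_ig_W^{\rm lo}(Z_i')^2\le1+n^{1/16-3/8}\le3/2.$$

Since $|g_w|\le1$, we have $\max\{1,(g_w^{\rm hi})^2\}\le2+2(g_w^{\rm lo})^2$. Therefore

$$\mathbb E\operatorname{avg}_i\max\{1,g_W^{\rm hi}(Z_i')^2\}\le5.$$

Put $\Delta_w=\min\{1,(g_w^{\rm hi})^2\}$, so that $|g_w^{\rm hi}|=\sqrt{\Delta_w}\sqrt{\max\{1,(g_w^{\rm hi})^2\}}$. Cauchy–Schwarz and (S8) give $\mathbb E\operatorname{avg}_i\Delta_W(Z_i')\ge0.3^2/5=0.018$. Changing back to $Z_i$ loses at most $0.001$, so

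$$\mathbb E\operatorname{avg}_i\Delta_W(Z_i)\ge1/60. \tag{S9}$$

**Counting models.** For fixed $w$, the function $\Delta_w$ takes values in $[0,1]$, and its mean under $P$ is at most $e^{-\theta}$ by (S7). By convexity,

$$\mathbb E_Pe^{\theta\Delta_w}\le1+(e^\theta-1)e^{-\theta}\le2.$$

There are at most $2^{\beta n}$ models. By (S9), Jensen's inequality and the independence of the $Z_i$,

$$e^{2n\theta/60}\le\mathbb E\,e^{\theta\sum_i\Delta_W(Z_i)}\le\sum_w\mathbb E\,e^{\theta\sum_i\Delta_w(Z_i)}\le2^{\beta n+2n}.$$

Taking logarithms and using (S6),

$$c\ge\frac{k+1}{60(\beta+2)\ln2}=\Omega(\Gamma/\beta).\qquad∎$$

## S3 Supplementary material: Proofs of the corollaries

### S3.1 Proof of Corollary 3

Simulate the learner while keeping a copy of its memory. At each visit to an example, ask whether processing it changes a word not yet reported. If so, ask for that word's address and new value, and repeat. Given the known memory and random bits, each question is a function of the current example alone.

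There are $O(n)$ visits and $O(n)$ changes, so the simulation asks $O(n\log n)$ questions. Its load is $\kappa=O(1)$. Since $d/b\ge2$, we have $\ln(\kappa d/b)=O(\ln(d/b))$. Thus $\Gamma=\Omega(\log_{d/b}n)$, and Theorem 2(b) applies.

In item 1, each of the $O(n)$ filter bits changes at most once. In item 2, the learner can append the positions of each hash's ones to a list and compute the model afterwards. Both make sparse updates. ∎

### S3.2 Proof of Corollary 4

Let $c=\ln n/\ln\ln n$. Let $N^i$ contain all unit vectors having inner product at least $1-1/c$ with some example of class $i$. Apply Lemma 1 with $\alpha=1/c$, $\xi=0$ and $\zeta=\sqrt{2/c}$. Then $k=O(\ln n/\ln\ln n)$, so $\alpha(k+1)=O(1)$ and $m=O(n\ln(L/\delta))$.

For the converse, put $b=\lfloor d/2\rfloor$ and consider binary vectors of length $2b$ with $b$ ones. By (2), the map $x\mapsto\bar x$ turns a learner for unit vectors into a learner for these binary vectors, with the same memory and gap. Since $b^2/(2b)\ge C\ln^4n$, Theorem 2(b) applies with $\kappa=\infty$. It gives gap at least $\ln n/(C\beta\ln(2\ln n))$. ∎
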